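# Statistical Limits of Response-Dependent Sampling for Ordinary Least-Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raskutti and Mahoney showed that sketching an $n\times p$ least-squares problem to $r$ rows gives prediction efficiency (PE) of order $n/r$ and residual efficiency (RE) $1+O(p/r)$. Their sketches may not depend on the responses, and they raised the question of lifting this restriction. We lift it for sampling without re-scaling, with no assumption on the design. For Gaussian noise, exactly $p$ rows achieve PE $O(\log p)$, whatever the value of $n$. For bounded noise, $r$ rows achieve RE $1+O(p^2/r^2)$ and PE $O(1+np/r^2)$. A matching lower bound shows that order $\sqrt{np}$ rows are necessary and sufficient for constant PE. If only the noise variance is controlled, $n/r$ cannot be improved. The Gaussian result rests on a sharp bound for least absolute deviations regression: its worst-case PE over designs with $n\le 2p$ has order $\log p$.

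## 1 Introduction

A sketch can be judged by its worst-case residual or by its error under a statistical model. Raskutti and Mahoney (2015) compared the two criteria for least-squares (LS). They found that residuals are easy to preserve, while prediction error grows by the factor $n/r$. Their one exception was sampling without re-scaling, on designs where a few rows carry nearly all the leverage. Here we ask how much such a sample can achieve on an arbitrary design when it is chosen after seeing the responses.

### 1.1 Overview of the problem

Let $Y=X\beta+\epsilon$, where $X\in\mathbb R^{n\times p}$ has rank $p<n$, $\mathbb E\epsilon=0$ and $\mathbb E\epsilon\epsilon^T=I$. A sampling rule selects a set $T$ of at most $r$ rows and returns the unweighted fit $\beta_T=X_T^\dagger Y_T$. We compare it with $\beta_{OLS}=X^\dagger Y$ through
$$
C_{PE}=\frac{\mathbb E\|X(\beta_T-\beta)\|^2}{\mathbb E\|X(\beta_{OLS}-\beta)\|^2},\qquad
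C_{RE}=\frac{\mathbb E\|Y-X\beta_T\|^2}{\mathbb E\|Y-X\beta_{OLS}\|^2}.
$$
The denominators equal $p$ and $n-p$. The set $T$ may depend on both $X$ and $Y$.

### 1.2 Prior results

Sketches that ignore $Y$ are well understood. Pilanci and Wainwright (2016) proved a PE lower bound of order $n/r$ for a broad class of them. Dobriban and Liu (2019) and Epperly and Webber (2026) obtained sharp constants. Volume sampling gives $C_{PE}\le (n-p+1)/(r-p+1)$ (Avron and Boutsidis, 2013). On a design with equal leverage scores, the Gauss–Markov theorem shows that no rank-preserving sample independent of $Y$ beats $n/r$.

Response-dependent sampling has mostly been analyzed for worst-case $Y$. With freely chosen weights it is very effective (Boutsidis et al., 2013), and $2p$ weighted rows recover the optimal loss (Hanneke et al., 2025). At $r=p$ weights have no effect, and Hanneke et al. show that the optimal worst-case residual ratio is $p+1$.

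Without weights, the ratio $p+1$ persists for every $r$ when $n$ is unrestricted; see the account in Borodow (2026). Borodow also treats bounded normalized leverage, with $p$ fixed and $r\to\infty$. There the optimal excess has order $p/r$, and seeing $Y$ changes only the constant.

### 1.3 Our approach and main results

Under a statistical model, seeing $Y$ changes the rate. The table gives the best PE that can be guaranteed on every design.

| Independent noise | Sample size | PE |
|---|---|---|
| Unit variance only | $16p\le r\le n$ | $\Theta(n/r)$ |
| Bounded | $16p\le r\le\sqrt{np}$ | $\Theta(np/r^2)$ |
| Bounded | $r\gg\sqrt{np}$ | at most $1+o(1)$ |
| Gaussian | $r=p$ | $O(\log 2p)$ |

Section 2 states a structural lemma: the $\ell_1$ projection of Gaussian noise onto any subspace is well behaved in $\ell_2$. Since a least absolute deviations (LAD) fit interpolates $p$ rows, this leads to the Gaussian bound. The bound for bounded noise uses a fixed-point argument, in which low-leverage rows are selected to offset the noise in high-leverage rows. Section 3 gives these results and three lower bounds. Section 4 lists what remains open, and the Appendix contains the proofs.

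### 1.4 Additional related work

Square-root compression is familiar from discrepancy-based coresets and kernel thinning (Karnin and Liberty, 2019; Dwivedi and Mackey, 2024). Those methods approximate the empirical measure. Ours cannot, since on a general design no small unweighted subset has a Gram matrix nearly proportional to $X^TX$.

Fits through $p$ points are called elemental fits, and Olive and Hawkins (2007) study their accuracy for fixed $p$. For regular designs and Gaussian noise, LAD has asymptotic PE $\pi/2$ (Bassett and Koenker, 1978). Precise high-dimensional results on LAD and $\ell_1$ interpolation concern random designs (El Karoui et al., 2013; Wang et al., 2022; Kur and Pathak, 2026). We know of no earlier sharp bound over all designs.

## 2 General framework and structural results

### 2.1 A framework for response-dependent samples

Throughout, $c$ and $C$ are positive absolute constants and $\|\cdot\|$ is the Euclidean norm. Let $U$ be an orthonormal basis of the range of $X$, with rows $u_i^T$. Put
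$$
e=Y-X\beta_{OLS}=\epsilon-UU^T\epsilon,\qquad M_T=\sum_{i\in T}u_iu_i^T.
$$
Call $T$ *rank-preserving* if $M_T$ is invertible. In that case $X(\beta_T-\beta_{OLS})=UM_T^{-1}\sum_{i\in T}e_iu_i$.

For any rule, let $\Delta=\mathbb E\|X(\beta_T-\beta_{OLS})\|^2$. Pythagoras' theorem and the triangle inequality give
$$
C_{RE}=1+\frac{\Delta}{n-p},\qquad \Big|\sqrt{C_{PE}}-\sqrt{\Delta/p}\,\Big|\le1. \tag{1}
$$
Let $\Delta_r$ be the value of $\Delta$ for the rule that picks, among rank-preserving sets of size at most $r$, the one whose fit is closest to $X\beta_{OLS}$. This rule depends only on $X$ and $e$. For Gaussian noise, $e$ is independent of $\beta_{OLS}$, so this rule has $C_{PE}=1+\Delta_r/p$.

### 2.2 Structural results on $\ell_1$ projections

**Lemma 1.** *Let $\mathcal E\subseteq\mathbb R^m$ be a subspace and $g\sim N(0,I_m)$. Let $\xi_i=h_i(g_i)$, where $h_i$ is odd and $\kappa_i$-Lipschitz, $\kappa_i>0$. If $z$ is any measurable minimizer of $\|z\|_1$ over $\xi+\mathcal E$, then*
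$$
\mathbb E\|z\|^2\le C\log(2m)\sum_i\kappa_i^2 .
$$

The trivial estimate $\|z\|\le\|z\|_1\le\|\xi\|_1$ loses a factor $m$, and for worst-case $\xi$ that loss can occur. The proof smooths the $\ell_1$ distance by Moreau envelopes. It shows that residuals of size $\tau$ force curvature in the smoothing parameter at scale $\log(2m)/\tau$. The total curvature is at most $\sum_i\kappa_i^2$, so all scales share one budget.

## 3 Main theoretical results

### 3.1 Samples of minimal size

**Theorem 1.** *If $\epsilon\sim N(0,I_n)$, then $\Delta_p\le Cp\log(2p)$ for every $X$. Thus some rule selecting exactly $p$ rows satisfies*
$$
C_{PE}\le C\log(2p),\qquad C_{RE}\le1+\frac{Cp\log(2p)}{n-p}.
$$

No smaller sample preserves rank. At this size, the earlier guarantees were $C_{PE}\le n-p+1$ and $C_{RE}\le p+1$. The proof gives a randomized rule that, starting from $e$, solves one semidefinite program and one weighted LAD problem.

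### 3.2 Larger samples

**Theorem 2.** *Let the $\epsilon_i$ be independent with $|\epsilon_i|\le B$, and put $C_B=CB^2(1+B^2/p)$. For every $X$ and $16p\le r\le n$,*
$$
\Delta_r\le \min\Big\{C\,\frac{np}{r},\ C_B\frac{np^2}{r^2}\Big\}.
$$
*In particular, some rule selecting at most $r$ rows satisfies*
$$
C_{RE}\le1+2C_B\frac{p^2}{r^2},\qquad C_{PE}\le\Big(1+\frac{\sqrt{C_B\,np}}{r}\Big)^2 .
$$
*For Gaussian noise, the same bounds hold with $C\log(2n/p)$ in place of $C_B$.*

The excess residual $p/r$ is therefore squared, with no heavy-hitter or incoherence assumption. The first bound in the minimum holds for all standardized noise.

### 3.3 Lower bounds

**Theorem 3.** *Let $p\le r\le n$ and $B\ge2$. There are $X$, $\beta$ and i.i.d. standardized noise with $|\epsilon_i|\le B$ for which every rule selecting at most $r$ rows, even with repetitions, has*
$$
C_{PE}\ge\min\Big\{\frac{n}{16r},\ \frac{B^2np}{256r^2}\Big\}.
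$$

By (1), both rates in Theorem 2 are optimal for fixed $B\ge2$ and $r\le c\sqrt{np}$. Taking $B^2=16r/p$ shows that under the moment assumptions of Raskutti and Mahoney alone, $n/r$ remains optimal for these samples even when $Y$ is visible. Taking $r=p$ shows that Theorem 1 does not extend to all bounded noise.

The scale $\sqrt{np}$ also matters for Gaussian noise.

**Theorem 4.** *If $2\le p\le r\le c\sqrt{np/\log(2n/p)}$, there is a design for which $\Delta_r\ge cp$ under Gaussian noise.*

Throughout this range, extra rows improve the worst-case $\Delta_r$ by at most a factor $O(\log p)$. Together with Theorem 2, this locates the threshold for $\Delta_r=o(p)$ at $\sqrt{np}$, up to logarithmic factors.

Finally, the logarithm in Lemma 1 is necessary.

**Theorem 5.** *Let $\epsilon\sim N(0,I_n)$ and let $\beta_{LAD}$ minimize $\|Y-Xb\|_1$, with any measurable tie-breaking. For all large $n$,*
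$$
c\,n\log n\le\sup_{p,\,X}\ \mathbb E\|X(\beta_{LAD}-\beta)\|^2\le C\,n\log n .
$$
*The lower bound is attained with $p=n-O(\log n)$.*

## 4 Discussion and conclusion

For sketches that ignore the responses, the worst-case and statistical residual criteria have the same rate. For unweighted samples that use the responses, they separate. The worst-case ratio stays at $p+1$, while the RE under bounded noise is $1+O(p^2/r^2)$. The PE then depends on the noise law, and not only on its variance.

Our rules use the full LS solution. They show what a subsample can represent, and they do not give faster solvers. We have not determined the optimal RE for $r\gg\sqrt{np}$. We also do not know whether the best $p$ rows always have constant PE under Gaussian noise; Theorem 5 shows only that plain LAD does not.

## Appendix: Proofs

We use four standard facts. Here $\zeta_i$ are independent random signs.

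- **(F1)** If $f$ is $L$-Lipschitz and $g$ is standard Gaussian, then $\mathbb P(f(g)\ge\mathbb Ef(g)+a)\le \exp(-a^2/2L^2)$.
- **(F2)** Symmetrizing the supremum of a centered sum of independent processes costs a factor at most 2 in $L^4$. If each $\phi_i$ is 1-Lipschitz with $\phi_i(0)=0$, then $\big\|\sup_t|\sum\zeta_i\phi_i(t_i)|\big\|_{L^4}\le2\big\|\sup_t|\sum\zeta_it_i|\big\|_{L^4}$ (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12).
- **(F3)** For independent centered $\eta_i$ and a set system $\mathcal J$ of VC dimension at most $v\ge1$, $\big\|\max_{J\in\mathcal J}|\sum_J\eta_i|\big\|_{L^4}\le C\sqrt v\,\big\|(\sum\eta_i^2)^{1/2}\big\|_{L^4}$. This is symmetrization and chaining with the VC covering bound (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6).
- **(F4)** For $p<k\le n$, some set $T$ of at most $k$ rows has $M_T\succeq\big(\frac{\sqrt k-\sqrt p}{\sqrt k+\sqrt n}\big)^2I$ (Avron and Boutsidis, 2013).

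### A.1 Proof of Lemma 1

Let $R^2=\sum\kappa_i^2$ and $\mathcal K=\mathcal E^\perp\cap[-1,1]^m$. For $\gamma\ge0$ define
$$
F_\gamma(x)=\max_{t\in\mathcal K}\Big\{\langle t,x\rangle-\frac\gamma2\sum_i\kappa_i^2t_i^2\Big\}.
$$
By duality, $F_0(x)$ is the $\ell_1$ distance from $x$ to $\mathcal E$. The function $F_\gamma(x)$ is convex in $\gamma$. In $x$ it is convex, even and 1-Lipschitz for $\|\cdot\|_1$.

**Step 1: concentration.** Fix $\gamma>0$ and $\mu\ne0$, and let $D(x)=F_\gamma(x)-F_\gamma(x-\mu)$. Then $\nabla D(x)=t-t'$, where $t,t'$ are the unique maximizers at $x$ and $x-\mu$. Adding their optimality conditions gives
$$
\gamma\sum_i\kappa_i^2(t_i-t_i')^2\le\langle t-t',\mu\rangle\le2\|\mu\|_1 .
$$
Hence $D(\xi)$ is a $\sqrt{2\|\mu\|_1/\gamma}$-Lipschitz function of $g$. Symmetry gives $\mathbb EF_\gamma(\xi-\mu)=\mathbb EF_\gamma(\xi+\mu)$, so convexity gives $\mathbb ED(\xi)\le0$. By (F1),
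$$
\mathbb P\big(D(\xi)\ge\|\mu\|_1/2\big)\le \exp(-\gamma\|\mu\|_1/16).
$$
Set $\Lambda=64\log(2m)$. For $\tau>0$ take $\gamma=\Lambda/\tau$, and let $\mathcal B_\tau$ be the event that $D(\xi)\ge\|\mu\|_1/2$ for some nonzero $\mu\in\{0,\pm\tau\}^m$. At most $(2m)^k$ such vectors have $k$ nonzero entries, so
$$
\mathbb P(\mathcal B_\tau)\le\sum_{k\ge1}(2m)^{-3k}\le m^{-2}.
$$

**Step 2: large residuals force curvature.** Let $k_\tau=\#\{i:|z_i|\ge\tau\}$. Define $\mu_i=\tau\,\mathrm{sign}(z_i)1\{|z_i|\ge\tau\}$ and $G=\|\mu\|_1=\tau k_\tau$. Write $a(\gamma)=F_\gamma(\xi)$ and $b(\gamma)=F_\gamma(\xi-\mu)$. Outside $\mathcal B_\tau$, with $\gamma=\Lambda/\tau$,
$$
b(0)\le\|z-\mu\|_1=a(0)-G,\qquad b(\gamma)\ge a(\gamma)-G/2,\qquad b(8\gamma)\le a(8\gamma)+G .
$$
Substituting these into $b(\gamma)\le\frac78b(0)+\frac18b(8\gamma)$ yields
$$
\frac G4\le\frac78a(0)+\frac18a(8\gamma)-a(\gamma)=\gamma\big(q(\gamma)-q(8\gamma)\big), \tag{2}
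$$
where $q(\gamma)=(a(0)-a(\gamma))/\gamma$. The function $q$ takes values in $[0,R^2/2]$. It is nonincreasing because $a$ is convex.

**Step 3: summing over scales.** We have $\|z\|^2=2\int_0^\infty\tau k_\tau\,d\tau$. By (2),
$$
\int_0^\infty\tau k_\tau1_{\mathcal B_\tau^c}\,d\tau\le4\Lambda\int_0^\infty\big(q(\gamma)-q(8\gamma)\big)\frac{d\gamma}\gamma\le2\Lambda R^2\log8,
$$
since the last integral telescopes to $(q(0+)-q(\infty))\log8$.

For the remainder, let $N=R\|g\|\ge\|\xi\|_1\ge\|z\|_1$. Then $\tau k_\tau\le N1\{N\ge\tau\}\le\min(N,N^3/\tau^2)$. By Cauchy–Schwarz,
$$
\int_0^\infty\mathbb E[\tau k_\tau1_{\mathcal B_\tau}]\,d\tau\le\frac1m\int_0^\infty\min\Big(\|N\|_{L^6},\frac{\|N\|_{L^6}^3}{\tau^2}\Big)d\tau=\frac2m\|N\|_{L^6}^2\le CR^2 .\qquad\blacksquare
$$

### A.2 Proof of Theorem 1

We give each row a random noise scale, choose weights that favor rows of small scale, and apply Lemma 1.

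**Step 1: a mixture representation.** Let $\sigma$ have density $x^{1/4}/8$ on $(0,1)$ and an atom of mass $9/10$ at 1. We claim there are odd $2x$-Lipschitz maps $h_x$ such that $h_\sigma(g)\sim N(0,1)$ for an independent standard normal $g$.

For $x<1$ take $h_x(g)=xg$. With $\varphi$ the normal density, these values of $\sigma$ contribute the density
$$
f(y)=\frac18\int_0^1x^{-3/4}\varphi(y/x)\,dx\le\varphi(y)/2 .
$$
So $\chi=\frac{10}9(\varphi-f)$ is an even probability density between $\frac59\varphi$ and $\frac{10}9\varphi$. Let $h_1$ be the increasing map carrying $\varphi$ to $\chi$. It is odd.

For $y\ge0$ we have $1-\Phi(y)\le\frac{10}9(1-\Phi(h_1(y)))$. The function $\varphi\circ\Phi^{-1}$ is concave and increasing on $[0,\frac12]$ and vanishes at 0. Hence $\varphi(y)\le\frac{10}9\varphi(h_1(y))$, and $h_1'(y)=\varphi(y)/\chi(h_1(y))\le2$. This proves the claim.

**Step 2: weights.** For independent copies $\sigma_1,\dots,\sigma_n$, let
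$$
\Theta=\min\Big\{\sum_iv_i\sigma_i^2:\ v\ge0,\ \sum_iv_iu_iu_i^T\succeq I\Big\}=\max\big\{\|A\|_F^2:\ \|Au_i\|\le\sigma_i\ \forall i\big\}.
$$
The equality is semidefinite duality with dual variable $A^TA$; both programs are strictly feasible. Fixing the optimal matrix $\sum v_iu_iu_i^T$ leaves a linear program with at most $p^2$ equality constraints. Thus some optimal $v$ has at most $p^2$ nonzero entries.

We show that $\mathbb E\Theta\le Cp$. Let $f_i(s)=\sigma_i^{-1/4}(s-\sigma_i)_+$, so that $\mathbb Ef_i(s)=s^2/16$ for $0\le s\le1$. Put
$$
Z_\rho=\sup_{\|A\|_F\le\rho}\Big|\sum_i\big(f_i(\|Au_i\|)-\mathbb Ef_i(\|Au_i\|)\big)\Big|.
$$
If $\Theta\ge\rho^2$, some feasible $A$ has $\sum\|Au_i\|^2=\|A\|_F^2=\rho^2$. For this $A$, every $f_i(\|Au_i\|)$ vanishes and every $\|Au_i\|\le1$. Hence $Z_\rho\ge\rho^2/16$.

Now $\|Au\|=\sqrt{\pi/2}\,\mathbb E_g|\langle A^Tg,u\rangle|$ and $\mathbb E\|A^Tg\|\le\rho$. Applying (F2) before and after this substitution gives
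$$
\begin{aligned}
\|Z_\rho\|_{L^4}&\le4\Big\|\sup_{\|A\|_F\le\rho}\Big|\sum_i\zeta_i\sigma_i^{-1/4}\|Au_i\|\Big|\Big\|_{L^4}\\
&\le C\rho\Big\|\sup_{\|b\|\le1}\Big|\sum_i\zeta_i\sigma_i^{-1/4}|u_i^Tb|\Big|\Big\|_{L^4}
\le C\rho\Big(\mathbb E\Big\|\sum_i\zeta_i\sigma_i^{-1/4}u_i\Big\|^4\Big)^{1/4}.
\end{aligned}
$$
The last expectation is at most $3\,\mathbb E(\sum\sigma_i^{-1/2}\|u_i\|^2)^2\le3p^2\,\mathbb E\sigma^{-1}\le5p^2$. Markov's inequality gives $\mathbb P(\Theta\ge\rho^2)\le Cp^2/\rho^4$, and so $\mathbb E\Theta\le Cp$.

**Step 3: the rule.** Draw $g'\sim N(0,I_p)$ and set $\tilde\epsilon=e+Ug'$, which has law $N(0,I_n)$. Draw each $\sigma_i$ independently from the law of $\sigma$ given $h_\sigma(g)=\tilde\epsilon_i$. Take $v$ from Step 2 and minimize
$$
\sum_i\sqrt{v_i}\,|\tilde\epsilon_i-u_i^Tb|
$$
over $b$. The rows with $v_i>0$ span $\mathbb R^p$, so some minimizer interpolates $p$ linearly independent rows. Let $T$ be these rows. Then $X(\beta_T-\beta_{OLS})=U(b-g')$.

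Conditionally on the $\sigma_i$, apply Lemma 1 on the support of $v$, with $\xi_i=\sqrt{v_i}\,\tilde\epsilon_i$, $\kappa_i=2\sqrt{v_i}\,\sigma_i$ and $m\le p^2$. Since
$$
\|b\|^2\le\sum_i v_i(u_i^Tb)^2=\|\xi-z\|^2,
$$
we obtain $\mathbb E\|b\|^2\le C\log(2p)\,\mathbb E\Theta\le Cp\log(2p)$. As $\mathbb E\|g'\|^2=p$, the theorem follows from (1). $\blacksquare$

### A.3 Proof of Theorem 2

Let $k=\lfloor r/4\rfloor\ge4p$ and $K=2B$. Until Step 5 we use only two consequences of boundedness: $\mathbb E\epsilon_i^4\le B^2$ and $\mathbb E(\epsilon_i)_+=\mathbb E(\epsilon_i)_-\ge1/K$.

**Step 1: an anchor set.** By (F4), some $H_1$ with $|H_1|\le k$ has $M_{H_1}\succeq\frac k{16n}I$. This set alone gives $\Delta_r\le\operatorname{tr}M_{H_1}^{-1}\le16np/k$.

Let $H_2$ maximize $\det M_{H_2}$ among sets of size $k$, and let $i\notin H_2$. Deleting a row from $H_2\cup\{i\}$ multiplies the determinant by one minus that row's leverage within the set. So $i$ has the least leverage there, which is at most $p/(k+1)$. Equivalently, $u_i^TM_{H_2}^{-1}u_i\le p/(k+1-p)$. With $H=H_1\cup H_2$ and $L=[n]\setminus H$,
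$$
|H|\le2k,\qquad M_H\succeq\frac k{16n}I,\qquad u_i^TM_H^{-1}u_i\le\frac{2p}k\quad(i\in L). \tag{3}
$$

**Step 2: a fractional sample.** Let $\mathcal P=\{x\in[0,1]^n:x_H=1,\ \sum_Lx_i\le k\}$. For $x\in\mathcal P$, let $\delta\in\mathrm{range}(U)$ minimize $\sum x_i(e_i-\delta_i)^2$, and put $s_i=\delta_i(\delta_i-e_i)$. Both vectors are continuous in $x$ by (3).

Brouwer's theorem, applied to $x\mapsto\mathrm{Proj}_{\mathcal P}(x+s(x))$, gives an $x$ that maximizes $\langle s(x),\cdot\rangle$ over $\mathcal P$. By linear programming duality there is $\lambda\ge0$ with $\lambda\sum_Lx_i=\lambda k$ such that, for $i\in L$, $x_i=1$ if $s_i>\lambda$ and $x_i=0$ if $s_i<\lambda$.

The normal equations give $\sum x_is_i=0$, and $e\perp\delta$ gives $\sum s_i=\|\delta\|^2$. Also $(1-x_i)s_i=\min(s_i,\lambda)-\lambda x_i$ on $L$. Therefore
$$
\|\delta\|^2+k\lambda=\sum_{i\in L}\min(s_i,\lambda). \tag{4}
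$$
Let $V$ be the squared norm of the projection of $e_H$ onto $\mathrm{range}(U_H)$. Then
$$
k\lambda\le\sum_Lx_is_i=\langle\delta_H,e_H\rangle-\|\delta_H\|^2\le V. \tag{5}
$$

**Step 3: error of the fractional sample.** If $\lambda=0$, then (4) forces $\delta=0$. Otherwise define
$$
\psi(y,w)=\begin{cases}-yw,&|y|\le K,\\ 1-Kw_+,&y>K,\\ 1-Kw_-,&y<-K.\end{cases}
$$
This function is $K$-Lipschitz in $w$, and $\mathbb E\psi(y,\epsilon_i)\le0$ for every $y$. We claim that
$$
\min(s_i,\lambda)\le\lambda\psi(\delta_i/\lambda,e_i)+K\lambda|\delta_i| .
$$
For $|\delta_i|\le K\lambda$ this is immediate. For $\delta_i>K\lambda$, the left side is at most $\lambda-\delta_i(e_i-\delta_i)_+\le\lambda-K\lambda((e_i)_+-\delta_i)$. The third case is symmetric.

Let $W=\sup_b\sum_L\psi(u_i^Tb,e_i)\ge0$. By (4), $\|\delta\|^2\le\lambda(W-k)+K\lambda\sqrt n\|\delta\|$. Using $W-k\le W^2/(4k)$ and (5), we get
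$$
\|\delta\|^2\le2\lambda(W-k)+K^2n\lambda^2\le\frac{VW^2+K^2nV^2}{k^2}. \tag{6}
$$

**Step 4: moments.** Put $\omega=1+B^2/p$. An orthogonal projection $P$ of rank at most $p$ has $\mathbb E\|P\epsilon\|^4\le p^2+2p+B^2p\le3\omega p^2$. Since $e=\epsilon-UU^T\epsilon$, it follows that $\mathbb EV^2\le C\omega p^2$.

Let $\Gamma(\eta)=\max_J|\sum_J\eta_i|$, where $J$ ranges over the sets $\{i\in L:u_i^Tb>1\}$. These sets have VC dimension at most $p+1$. In $W$, replace $e$ by $\epsilon$ using the Lipschitz property, and then subtract the nonpositive means. Write
$$
y\,1\{0<y\le K\}=\int_0^K\big(1\{y>a\}-1\{y>K\}\big)\,da,
$$
and similarly for negative $y$. This gives
$$
W\le K\Big(\sqrt n\,\|U^T\epsilon\|+4\Gamma(\epsilon)+\Gamma(\epsilon_+-\mathbb E\epsilon_+)+\Gamma(\epsilon_--\mathbb E\epsilon_-)\Big).
$$
Each of the three centered vectors $\eta$ satisfies $\mathbb E\|\eta\|^4\le n^2+16nB^2\le16\omega n^2$. By (F3), $\mathbb EW^4\le CK^4\omega n^2p^2$. Now (6) and Cauchy–Schwarz give
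$$
\mathbb E\|\delta\|^2\le CB^2\omega\, np^2/k^2.
$$

**Step 5: rounding.** We use the vertex argument of Beck and Fiala (1981). Vary the coordinates $x_i\in[0,1]$ with $i\in L$ and $s_i=\lambda$, while preserving $\sum x_i$ and the equations $\sum x_i(e_i-\delta_i)u_i=0$. At a vertex of this polytope, the set $F$ of fractional coordinates has $|F|\le p+1$.

Round these coordinates independently and without bias. The resulting set $T\supseteq H$ has $|T|\le3k+p+1\le r$, and
$$
X(\beta_T-\beta_{OLS})=\delta+UM_T^{-1}f,\qquad f=\sum_{i\in F}(1_T(i)-x_i)(e_i-\delta_i)u_i .
$$
By (3), $\|M_T^{-1}f\|^2\le\frac{16n}kf^TM_H^{-1}f$. Averaging over the rounding shows that some outcome has
$$
\|M_T^{-1}f\|^2\le\frac{8np}{k^2}\sum_F(e_i-\delta_i)^2 .
$$
On $F$, the equation $s_i=\lambda$ implies $(e_i-\delta_i)^2\le2\lambda+e_i^2$. The last sum is therefore at most
$$
2(p+1)V/k+2\sum_F\epsilon_i^2+2\|U^T\epsilon\|^2,
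$$
whose mean is at most $CB^2p$. This proves the bound on $\Delta_r$.

For Gaussian noise, Steps 1–4 hold with $B=2$. In Step 5, the sum of the $p+1$ largest $\epsilon_i^2$ has mean at most $Cp\log(2n/p)$. $\blacksquare$

### A.4 Proof of Theorem 3

We adapt the lattice obstruction for means in Hanneke et al. (2025, Theorem 1). Let the columns of $X$ indicate $p$ disjoint groups of $\lfloor n/p\rfloor$ rows, with any other rows zero. Let $\beta=(1,\dots,1)$.

Put $\theta=p/(4r)\le1/4$ and $\nu=\max(4/B^2,\theta)$. Let $Z\in\{-1,0,1\}$ have $\mathbb P(Z=\pm1)=(\nu\pm\theta)/2$. Then $\mathbb EZ=\theta$ and $\operatorname{Var}Z\in[3\nu/4,\nu]$. The noise $\epsilon_i=(Z_i-\theta)/\sqrt{\operatorname{Var}Z}$ is bounded by $B$.

At least $p/2$ groups contain at most $2r/p$ selected rows. If such a group has any selected rows, their mean value of $Z$ is either 0 or at least $2\theta$ in absolute value. Its coefficient then has squared error at least $\theta^2/\nu$. If it has none, the squared error is $1\ge\theta^2/\nu$. Thus, for every outcome and every selection,
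$$
\|X(\beta_T-\beta)\|^2\ge\frac p2\Big\lfloor\frac np\Big\rfloor\frac{\theta^2}\nu\ge\frac n4\min\Big\{\theta,\frac{B^2\theta^2}4\Big\}.
$$
Dividing by $p$ completes the proof. $\blacksquare$

### A.5 Proof of Theorem 4

Let $N=\lceil n/p\rceil$ and $q=\lfloor p/2\rfloor$. Take a block-diagonal design with $q$ blocks. Each block has the rows $(1,1)$ and $(1,-1)$, and $N$ copies of $(0,N^{-1/2})$. Add a $1\times1$ block if $p$ is odd, and pad with zero rows. This fits in $n$ rows, since the hypothesis makes $n/p$ large.

Within a block, $e_1=-e_2\sim N(0,1/6)$. Call the block *good* if $|e_1|\ge c_1$ and $\|e\|_\infty\le C_1\sqrt{\log N}$. For suitable constants this has probability at least $3/4$.

Suppose a rank-preserving $T$ has at most $m=2r/q$ rows in a good block. Let $\delta$ be the restriction of $X(\beta_T-\beta_{OLS})$ to the block, and let $z=e-\delta$. The set $T$ contains at least one of the first two rows. If it contains exactly one, that row has zero residual. If it contains both, the normal equations give $2|z_1|\le mN^{-1/2}\|z\|_\infty$. In either case,
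$$
c_1\le\|\delta\|+mN^{-1/2}\big(C_1\sqrt{\log N}+\|\delta\|\big).
$$
If the constant in the hypothesis is small enough, this gives $\|\delta\|\ge c_1/4$.

At least $q/2$ blocks have at most $m$ selected rows. The expected number of blocks that are not good is at most $q/4$. Hence $\Delta_r\ge qc_1^2/64$. $\blacksquare$

### A.6 Proof of Theorem 5

The LAD residual $z$ satisfies $X(\beta_{LAD}-\beta)=\epsilon-z$, so Lemma 1 gives the upper bound.

For the lower bound we take $\mathrm{range}(X)=\ker A$. Then $z$ minimizes $\|z\|_1$ subject to $Az=A\epsilon$. The matrix $A$ is built so that the noise singles out one of $2^d$ columns, which then absorbs order $d$ residuals at once.

**Construction.** Let $d$ be large and $m=16^d$. Write $\mathbf 1_I\in\mathbb R^d$ for the indicator of $I$, and $\mathbf 1_i$ for $\mathbf 1_{\{i\}}$. The columns of $A$ lie in $\mathbb R^d\times\mathbb R^d$ and are of three types:

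1. $(\mathbf 1_i,0)$ and $(0,d\mathbf 1_i)$ for $i\le d$, once each.
2. $\frac14(\mathbf 1_i,\mathbf 1_i)$ for $i\le d$, and $\frac14(0,-\mathbf 1_{[d]})$, each repeated $m$ times.
3. $a_s=(\mathbf 1_{I(s)},s/d^2)/c_s$ for $s\in\{\pm1\}^d$, where $I(s)=\{i:s_i=1\}$ and $c_s=|I(s)|+(d-1)/d^3$.

Take the largest $d$ for which there are at most $n$ columns, and pad with zero columns. Then $d\asymp\log n$, $dm\asymp n$ and $p=n-2d$.

Write $A\epsilon=\frac{\sqrt m}4(y,y')$. With probability $1-o(1)$, we have $y_i=g_i$ and $y_i'=g_i-g_0$ up to errors of at most $2^{-d}$. Here $g_0,\dots,g_d$ are independent standard normals coming from the columns of type 2.

Put $s=\mathrm{sign}(y')$, $I=I(s)$ and $\theta=\min_{i\in I}y_i=y_{i_*}$. The event $g_0\in[1,2]$ has probability above $1/8$. Given this event, the following hold with probability $1-o(1)$:
$$
|I|\ge d/50,\qquad \tfrac12\le\theta\le3,\qquad\min_i|y_i'|>3/d^2,\qquad y_j>0\text{ for some }j\notin I .
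$$
The first follows from $\mathbb P(g_i>2)>1/50$ and the law of large numbers. The third fails with probability $O(1/d)$. The other two hold once some $g_i$ lies in $[2.1,2.9]$ and another lies in $[\frac14,\frac34]$.

**The minimizer on this event.** Represent $(y,y')$ with coefficient $c_s\theta$ on $a_s$, coefficient $y_i-\theta1\{i\in I\}$ on $(\mathbf 1_i,0)$, and coefficient $(y_i'-\theta s_i/d^2)/d$ on $(0,d\mathbf 1_i)$.

Consider the dual vector $w=(t,s/d)$, where $t_i=\mathrm{sign}(y_i)$ for $i\ne i_*$ and $t_{i_*}=1-d^{-3}$. Its inner product with each of the $2d$ columns used equals the sign of that column's coefficient. Its inner product with every other column has absolute value below 1:

- This is clear for $(\mathbf 1_{i_*},0)$, the zero columns and the columns of type 2.
- For $s'\ne\pm s$, we have $c_{s'}|\langle w,a_{s'}\rangle|\le|I(s')|+(d-2)/d^3<c_{s'}$.
- For $s'=-s$, the index $j$ gives $-|I(s')|+2-d^{-2}\le c_{s'}\langle w,a_{s'}\rangle\le|I(s')|-d^{-2}$.

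The columns used are linearly independent, so this representation is the unique $\ell_1$ minimizer. Undoing the scaling, $z$ has an entry of size at least $\frac{\sqrt m}4|I|\theta\ge d\sqrt m/400$. Hence
$$
\mathbb E\|\epsilon-z\|^2\ge\tfrac12\mathbb E\|z\|^2-n\ge c\,d^2m-n\ge c'\,n\log n.\qquad\blacksquare
$$
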